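# Model-based reinforcement learning with discount-free bounds on the number of bad actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploration complexity usually counts the steps at which a learner's value is more than $\epsilon$ below the optimum. A footnote of Szita & Szepesvári (2010) mentions another option: count the *actions* that lose more than $\epsilon$. We determine the optimal rate for this second count. Consider a discounted Markov decision process with $N$ states, $K$ actions and nonnegative rewards. Suppose that its rewards and optimal values are at most $B$, while the agent knows only a bound $V_{\max}\ge B$. We give a model-based algorithm that takes
$$\widetilde O\big(NK(B^2/\epsilon^2+V_{\max}/\epsilon)\big)$$
such actions in its entire life, and we prove a matching lower bound. The discount factor $\gamma$ does not appear, even in the logarithms. For rewards in $[0,1]$ the worst-case rate is $NK/(\epsilon^2(1-\gamma)^2)$, a factor of $1/(1-\gamma)$ below the lower bound for the usual count.

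---

A reinforcement learning agent that lives through a single trajectory has to make some mistakes before it behaves well. The standard theory charges it for every step at which its expected future return is noticeably below the optimum. It is then charged for poor decisions, and also for the steps leading up to them.

One could charge it for the poor decisions alone. Szita & Szepesvári (2010, footnote 2) point out this alternative and observe that the standard count dominates it. Their bound for the MORMAX algorithm also separates two quantities that are often identified: the value bound $V_{\max}$ and the effective horizon $1/(1-\gamma)$.

Together, these features suggest a question. Once the size of the values is fixed, does a long horizon force the agent to take more bad actions? One might think so. An action is judged by consequences far in the future, so transition probabilities of order $1-\gamma$ can decide whether it is good.

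We show that the horizon costs nothing. The number of bad actions can be bounded by a quantity that is independent of $\gamma$ and nearly linear in the number of state-action pairs, at every accuracy. The agent does need a bound on the values, and we also find the price of a loose one: an additive term of order $NKV_{\max}/\epsilon$.

## 1. Markov decision processes

We consider a Markov decision process (MDP) with state set $X$, action set $A$ and discount factor $\gamma\in[0,1)$. Let $|X|=N$, $|A|=K\ge2$ and $H=1/(1-\gamma)$. Using a pair $z=(x,a)$ produces a nonnegative random reward with mean $R(z)$ and a next state with law $P_z$. Both distributions are unknown. For a function $f$ on $X$ we write $P_zf=\sum_yP_z(y)f(y)$. The optimal value functions are $V^*$ and $Q^*$.

The agent follows one trajectory $x_0,a_0,r_0,x_1,\dots$ without resets. We put $z_t=(x_t,a_t)$ and let $\mathcal F_t$ be the history up to and including $x_t$.

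**The scale of the values.** Throughout, $B$ is an upper bound on all rewards and all values $V^*(x)$ of the true MDP. If rewards are deterministic, one can take $B=\max_xV^*(x)$. The agent does not know $B$, but it is given a number $V_{\max}\ge B$. If it knows only that rewards lie in $[0,1]$, it uses $V_{\max}=H$.

### 1.1. Two ways of counting mistakes

The value of an algorithm $\mathcal A$ at time $t$ is $V_t^{\mathcal A}=\mathbb E[\sum_{s\ge0}\gamma^sr_{t+s}\mid\mathcal F_t]$. The *gap* of its action is $g_t=V^*(x_t)-Q^*(z_t)$.

**Definition 1** *The action at time $t$ is $\epsilon$-bad if $g_t>\epsilon$. The **action count** is the number of times at which an $\epsilon$-bad action is taken. The **value count** (Kakade, 2003) is the number of times at which $V^*(x_t)-V_t^{\mathcal A}>\epsilon$.*

A deterministic algorithm has $V_t^{\mathcal A}\le Q^*(z_t)$, so its action count is at most its value count.

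### 1.2. Previous results on the two counts

Szita & Szepesvári (2010) state a value count of $\widetilde O(NKV_{\max}^2H^4/\epsilon^2)$ for MORMAX. For rewards in $[0,1]$, Lattimore & Hutter (2014) prove an upper bound of $\widetilde O(N^2KH^3/\epsilon^2)$ and a lower bound of $\Omega(NKH^3/\epsilon^2)$. Zhang, Zhou & Ji (2021), who evaluate the current stationary policy, obtain $\widetilde O(NKH^{5.5}/\epsilon^2)$ in general and $\widetilde O(NKH^3/\epsilon^2)$ when $\epsilon$ is polynomially small in $N$, $K$ and $H$. These upper bounds pass to the action count, but the lower bound does not.

The action count itself has mainly served as a step in other proofs. Dong et al. (2020, Lemma 1) bound it by $\widetilde O(NKH^5/\epsilon^2)$, and Yang et al. (2021) use similar counts to prove logarithmic regret. We know of no earlier work that determines its optimal rate.

Weak dependence on the horizon has been studied for other criteria. Zanette et al. (2019) obtain it for the samples that a simulator spends on suboptimal actions. Zamir et al. (2026) prove variance-dependent bounds on discounted regret, with an additive term that can be quadratic in $N$.

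The closest work concerns episodic problems with bounded total reward, following a question of Jiang & Agarwal (2018). Zhang, Ji & Du (2021) achieve polylogarithmic dependence on the horizon, with an additive $N^2K$ term. Li et al. (2021), Zhang, Ji & Du (2022), Li & Yang (2023) and Zhou et al. (2026) remove the horizon completely. Their bounds also contain terms at least quadratic in $N$, and they use resets.

## 2. The DYMAX algorithm

MORMAX aims to avoid learning whole transition distributions by fixing a value function first and estimating its mean from samples that arrive afterwards. We use the same principle. The difficulty is that the value function changes often, and starting over after each change is too expensive.

Our algorithm, DYMAX (dyadic RMAX), saves its decreasing optimistic value function as a sequence of *checkpoints* $U_0\ge U_1\ge\cdots$. The binary expansion of $j$ expresses $U_0-U_j$ as a sum of logarithmically many differences of checkpoints. Each difference is estimated from the samples collected since it became known. We do this for several truncations of the value function, so that the algorithm adapts to $B$.

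**Parameters.** Rescale so that $V_{\max}=1$, and let $\epsilon\le1$. Let $n$ be the least power of two with $n\ge2^{12}NK/\epsilon$. Given a failure probability $\delta$, put
$$J=n^3,\qquad h=\log_2J,\qquad L=\ln(J^2/\delta).$$
Note that $h\ge36$ and $h^2\le n$. A *scale* is a power of two in $[1/n,8]$; there are at most $h$ scales. A *bet* is a power of two in $[J^{-2},J]$. For $j\ge1$, let $2^{\ell(j)}$ be the largest power of two dividing $j$. For a scale $b$, define
$$W_j^b=\min\{U_j/b,1\},\qquad D_j^b=W^b_{j-2^{\ell(j)}}-W_j^b .$$

**Probes.** A probe is a $[0,1]$-valued function of the reward $r$ and the next state $y$.

- At time zero we create the probes $1-r$, and $\mathbb I\{y=x\}$ and $\mathbb I\{y\ne x\}$ for every $x\in X$.
- With checkpoint $j$ we create, for every scale $b$, the probe $1-(U_j(y)-b)^+$ and, if $j\ge1$, the probe $D_j^b(y)$.

Let $f_1,\dots,f_k$ be the values of a probe at the visits to $z$ since the probe was created. A candidate mean $m\ge0$ is *rejected* at $z$ if some bet $\theta$ satisfies
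$$\theta m<\tfrac12\qquad\text{and}\qquad\prod_{i\le k}\big(1+\theta(f_i-m)\big)>e^L .$$
The rejected values form an interval $[0,\underline m)$. A *model* of $z$ is a pair $(\rho,p)$ consisting of a mean reward in $[0,1]$ and a distribution on $X$. Each probe thus imposes one linear inequality on the model.

---

**Algorithm 1** The DYMAX algorithm

**Input:** $N,K,\gamma,\epsilon,\delta,V_{\max}$ (rescaled to $1$).

**Initialization:** Let each $\mathcal C(z)$ contain all models. Set $j:=0$ and $U_0:\equiv1$. Create the initial probes and those of checkpoint $0$.

**For** $t=0,1,2,\dots$:

1. Solve $Q_t(z)=\max_{(\rho,p)\in\mathcal C(z)}(\rho+\gamma pV_t)$ and $V_t(x)=\min\{1,\max_aQ_t(x,a)\}$.
2. If $\max_x(U_j-V_t)(x)>n^{-2}$, set $j:=j+1$ and $U_j:=V_t$, and create the probes of checkpoint $j$.
3. Take $a_t\in\arg\max_aQ_t(x_t,a)$, breaking ties by a fixed rule. Observe $r_t$ and $x_{t+1}$.
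4. For every probe, record its new value at $z_t$ and remove from $\mathcal C(z_t)$ the models that give it a rejected mean. Skip any removal that would empty the set.

---

Step 1 has a unique solution because its operator is a $\gamma$-contraction.

**Theorem 1** *There is an absolute constant $C$ such that the following holds. Let $\epsilon\in(0,V_{\max}]$, $\delta\in(0,1)$ and $\gamma\in[0,1)$. Run DYMAX on an MDP whose rewards and optimal values lie in $[0,B]$, where $B\le V_{\max}$, and put*
$$\zeta=C\,NK\left(\frac{B^2}{\epsilon^2}+\frac{V_{\max}}{\epsilon}\right)\ln^9\!\frac{NKV_{\max}}{\epsilon}\;\ln\frac{NKV_{\max}}{\epsilon\delta}.$$
*With probability at least $1-\delta$, the action count is at most $\zeta$ and the value count is at most $\zeta/(1-\gamma)$.*

The bound on the value count shows that the agent does not avoid large losses by making small ones forever. Both terms of $\zeta$ are necessary, even for an algorithm that promises only a finite action count.

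**Theorem 2** *Let $N\ge4$, $K\ge2$, $\gamma\in[1/2,1)$, $32\epsilon\le B\le V_{\max}$ and $\delta<1/16$. Suppose that a possibly randomized algorithm has a finite action count with probability at least $1-\delta$ on every MDP of this size and discount with rewards in $[0,(1-\gamma)V_{\max}]$. Then there is an MDP with rewards in $[0,(1-\gamma)B]$ on which, with probability at least $1/2$, its action count is at least*
$$\frac{(N-3)(K-1)}2\,\max\left\{\frac{B^2}{512\,\epsilon^2},\frac{V_{\max}}{16\,\epsilon}\right\}\ln\frac1{16\delta}.$$

For rewards in $[0,1]$, taking $B=V_{\max}=H$ shows that the optimal worst-case action count is $\widetilde\Theta(NKH^2/\epsilon^2)$. The two counts of Definition 1 therefore differ by a factor of $H$.

## 3. Bounding the number of bad actions

Several ingredients come from earlier work. Optimistic planning over confidence sets follows Strehl & Littman (2005) and Jaksch et al. (2010). Fresh samples for a previously fixed value function are central to Strehl et al. (2006) and Szita & Szepesvári (2010). Differences of value functions are estimated by Sidford et al. (2018) and Zhang, Zhou & Ji (2021), and our dyadic arrangement resembles the difference estimators of Woodruff & Zhou (2021). The rejection rule is a betting test (Waudby-Smith & Ramdas, 2024). The surplus below is that of Simchowitz & Jamieson (2019), and our $1/\omega_z$ plays the role of the maximal visit count of Zhang, Ji & Du (2022). The main new steps are Lemma 4 and the potentials of Section 3.3.

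The only concentration result we use is Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $c$ with probability at most $1/c$.

We keep $V_{\max}=1$. We may assume $B>\epsilon$, since otherwise both counts are zero.

### 3.1. Definitions

**Checkpoints.** The sets $\mathcal C(z)$ shrink, so $V_t$ is nonincreasing in $t$. Let $j_t$ be the checkpoint index after step 2 at time $t$. Each new checkpoint lowers $\sum_xU_j(x)$ by more than $n^{-2}$, so $j_t<J$. Also,
$$0\le U_{j_t}-V_t\le n^{-2}\le B.\tag{1}$$
Write $[j]_\ell=2^\ell\lfloor j/2^\ell\rfloor$. Let $\operatorname{ch}(j)$ consist of the numbers $[j]_\ell$ for which binary digit $\ell$ of $j$ equals $1$. This set has at most $h$ elements, and telescoping gives
$$U_j=bW_0^b-b\sum_{i\in\operatorname{ch}(j)}D_i^b+(U_j-b)^+ .\tag{2}$$
The function $W_0^b$ is constant.

**Superharmonic functions.** For $z=(x,a)$, put $\Delta_zf=f(x)-\gamma P_zf$, and abbreviate $\Delta_t=\Delta_{z_t}$. A function $f\ge0$ is *superharmonic* if $\Delta_zf\ge0$ for all $z$. This class contains $V^*$ and the nonnegative constants, and it is closed under minima and nonnegative linear combinations. Define
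$$\omega_z=\max\{\Delta_zf:\ f\text{ superharmonic},\ f\le1\}\ \ge\ 1-\gamma,$$
and write $\omega_t=\omega_{z_t}$. Every superharmonic $f\le1$ satisfies
$$\gamma P_z(f-f(x))^+\le\omega_z,\qquad\gamma P_z(f(x)-f)^+\le\omega_z.\tag{3}$$
Indeed, with $\bar f=\min\{f,f(x)\}$, the left sides equal $\gamma P_zf-\gamma P_z\bar f$ and $\gamma f(x)-\gamma P_z\bar f$. Both are at most $\Delta_z\bar f$. Consequently, a difference $D$ of two such functions satisfies
$$\gamma P_z|D-D(x)|\le4\omega_z.\tag{4}$$

**Surplus and current scale.** Put
$$e_t=(\Delta_tV_t-R(z_t))^+,\qquad Z_t=V_t-V^*.$$
Since $g_t=\Delta_tV^*-R(z_t)$, we have $\Delta_tZ_t\le e_t-g_t$.

Let $b_*$ be the least power of two that is at least $8B$. Let $b_t$ be the least power of two that is at least $\max\{b_*,2U_{j_t}(x_t)\}$. Both are scales.

**Spread.** Put $\kappa=1/J$ and
$$\varphi(u)=\int_0^1\frac{\min\{u,s\}}{s+\kappa}\,ds .$$
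This function is concave and nondecreasing, vanishes at $0$, and has Lipschitz constant $\ln(1+J)\le h$. For a random variable $\xi\in[0,1]$, let $d_s(\xi)=\mathbb E(\xi-s)^+-(\mathbb E\xi-s)^+\ge0$. The *spread* of $\xi$ is $\Psi(\xi)=\varphi(\mathbb E\xi)-\mathbb E\varphi(\xi)$. We have
$$\Psi(\xi)=\int_0^1\frac{d_s(\xi)}{s+\kappa}\,ds,\qquad\operatorname{Var}\xi=2\int_0^1d_s(\xi)\,ds.\tag{5}$$
We write $\Psi_z(f)$ for the spread of $f(y)$ when $y\sim P_z$.

**Weights.** A *weight sequence* is an adapted sequence $w_t\in[0,1]$ with $w_t\ge\gamma w_{t-1}$, where $w_{-1}=0$. For a finite $T$, write
$$\langle u_t\rangle=\sum_{t\le T}w_tu_t,\qquad M=\sum_{t\le T}(w_t-\gamma w_{t-1}),\qquad S=\langle e_t\rangle+N+L .$$
In the end, we will reset the weight to $1$ at each mistake and let it decay otherwise. Our goal is to show that, with high probability and for all $T$,
$$\langle g_t\rangle\le\frac\epsilon4M+O\big(NKh^9L\,(1+B^2/\epsilon)\big).\tag{6}$$
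All constants in $O(\cdot)$ are absolute.

### 3.2. The two approximation lemmas

**Lemma 3** *With probability at least $1-\delta/2$, the true model is never removed from any $\mathcal C(z)$, and the following holds for every pair $z$ and every probe. Let $\mu$ and $\sigma^2$ be the probe's true mean and variance at $z$. At the start of the $k$-th visit to $z$ since its creation, the mean $m$ given to it by any model in $\mathcal C(z)$ satisfies*
$$\mu-m\le4\theta\sigma^2+\frac{16L}{\theta k}\qquad\text{for all real }\theta\in[J^{-2},J]\text{ with }\theta\mu\le\tfrac12.\tag{7}$$

*Proof.* Each probe is created at a stopping time and is determined by the history at that time. Fix $z$, a probe, and a bet $\theta$ with $\theta\mu\le1/2$. Put $v_i=\theta(f_i-\mu)\ge-1/2$ and $\bar v_i=\min\{v_i,1/2\}$. Then $1/(1+\bar v_i)\le1-v_i+2v_i^2$. Hence
$$\prod_i(1+v_i)\qquad\text{and}\qquad\prod_i\frac{e^{-2\theta^2\sigma^2}}{1+\bar v_i}$$
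are nonnegative supermartingales, held constant between visits to $z$. There are at most $3hJ$ probes and $3h+1$ bets, so there are at most $J^2/2$ such products in all. By Ville's inequality, all of them stay below $e^L$ with probability at least $1-\delta/2$.

On this event, the first product shows that no true mean is rejected. In particular, no removal is skipped.

Suppose that $m<\mu$ has survived $k-1\ge1$ samples, and put $d=\theta(\mu-m)\le1/2$. Since $\ln(1+v_i+d)\ge\ln(1+\bar v_i)+d/2$, the second product gives
$$L\ge\sum_{i<k}\ln(1+v_i+d)\ge(k-1)\big(d/2-2\theta^2\sigma^2\big)-L .$$
Thus $\mu-m\le4\theta\sigma^2+4L/(\theta(k-1))$. Rounding a real $\theta$ down to a bet and using $k-1\ge k/2$ proves (7). For $k=1$, use $\mu-m\le\mu\le1/(2\theta)$. ∎

**Optimism.** We work on the event of Lemma 3 from now on. The operator in step 1 is monotone and maps $V^*$ to a function that is at least $V^*$, so $Z_t\ge0$. At each state, either $V_t(x)=1$ or $V_t(x)\ge R(z)+\gamma P_zV_t$ for all $z=(x,a)$. Hence $V_t$ is superharmonic, and so are all $U_j$ and $W_j^b$. In particular,
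$$e_t\le\omega_t.\tag{8}$$

The last term of (7) is paid anew for each difference $D_j^b$, and there are polynomially many of them. The next lemma lets us choose $\theta$ proportional to $1/c_j$, so that these terms have a polylogarithmic total. It also replaces variances by spreads, which can be summed along the trajectory.

**Lemma 4** *Let $1\ge W_0\ge\dots\ge W_J\ge0$ be random variables. Suppose that each difference $W_i-W_j$ is within $L^1$-distance $\nu>0$ of some constant. For $1\le j<J$, put*
$$D_j=W_{j-2^{\ell(j)}}-W_j,\qquad\Psi_j=\sum_{\ell=\ell(j)+1}^{h}\Psi(W_{[j]_\ell}-W_j).$$
*There are numbers $c_j\ge\mathbb ED_j+\kappa$ such that*
$$\operatorname{Var}D_j\le c_j(\Psi_j+\kappa\nu)\qquad\text{and}\qquad\sum_jc_j\le32h^4 .$$

*Proof.* Put $\mu_j=\mathbb ED_j$ and
$$c_j=4(\mu_j+\kappa)+2\int_\kappa^1\mathbb I\{s\ge2\mu_j\}\,\frac{d_s(D_j)}{\Psi_j+\kappa\nu}\,ds .$$
In the variance integral (5), the range $s\le\max\{\kappa,2\mu_j\}$ contributes at most $4(\mu_j+\kappa)\Psi(D_j)$. Since $\Psi(D_j)$ is the first term of $\Psi_j$, the variance bound follows.

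Associate with $j$ the dyadic interval $I_j=(j-2^{\ell(j)},j]$. These intervals have $h$ possible lengths, and those of equal length are disjoint. Therefore $\sum_j(\mu_j+\kappa)\le h+1$. Note also that every dyadic subinterval of $(0,J]$ containing $I_j$ has left endpoint $[j]_\ell$ for some $\ell(j)<\ell\le h$.

Fix $s\in[\kappa,1]$. Call a dyadic interval $(i,i']$ *light* if $\mathbb E(W_i-W_{i'})\le s/2$. The integrand in $c_j$ vanishes unless $I_j$ is light. At most $2/s$ intervals of any given length are not light. A maximal light interval is either $(0,J]$ or a half of an interval that is not light, so there are at most $4h/s$ maximal light intervals.

Fix one of them, $(i,i']$, and fix a length. Let $j_1<j_2<\cdots$ be the indices whose intervals have this length and lie in $(i,i']$. Put
$$u_q=d_s(D_{j_q})=\mathbb E(D_{j_q}-s)^+,\qquad\bar u_q=u_1+\dots+u_q .$$
The variable $\xi=W_i-W_{j_q}$ has mean at most $s/2$ and is at least $D_{j_1}+\dots+D_{j_q}$. The function $(\cdot-s)^+$ is superadditive on $[0,\infty)$. Hence, for $s'\in[s/2,s]$,
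$$d_{s'}(\xi)=\mathbb E(\xi-s')^+\ge\mathbb E(\xi-s)^+\ge\bar u_q .$$
The spread of $\xi$ is one of the terms of $\Psi_{j_q}$, so (5) gives $\Psi_{j_q}\ge\bar u_q/4$. Moreover,
$$\bar u_q\le\mathbb E(\xi-\mathbb E\xi)^+=\tfrac12\mathbb E|\xi-\mathbb E\xi|\le\nu .$$
It follows that
$$\sum_q\frac{u_q}{\Psi_{j_q}+\kappa\nu}\le4\sum_q\frac{u_q}{\bar u_q+4\kappa\nu}\le4\ln\Big(1+\frac1{4\kappa}\Big)\le4h .$$
Summing over lengths and maximal light intervals bounds the sum of the integrands by $16h^3/s$. Hence $\sum_jc_j\le4(h+1)+32h^3\ln J\le32h^4$. ∎

### 3.3. Sums along the trajectory

**Lemma 5** *Let $Y_t$ and $Y'_t$ be adapted processes in $[0,1]$, with $Y_t\le Y'_t+u_t$ and $u_t\ge0$ for $t\ge1$. Put $\chi_t=\mathbb E[Y'_{t+1}\mid\mathcal F_t]-Y_t$. With probability at least $1-2e^{-L}$, the following holds for all $T$. If $\alpha_t,\beta_t\ge0$ and $\chi_t\le\beta_t-\alpha_t$ for all $t\le T$, then*
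$$\sum_{t\le T}\alpha_t\le2\Big(\sum_{t\le T}\beta_t+\sum_{t=1}^Tu_t+L\Big).$$

*Proof.* The product $\prod_{t\le T}(1+Y'_{t+1})/(1+Y_t+\chi_t)$ is a positive martingale with mean one. It stays below $e^L/2$ with the stated probability. Its logarithm is
$$\sum_{t\le T}\ln\frac{1+Y'_{t+1}}{1+Y_t}-\sum_{t\le T}\ln\Big(1+\frac{\chi_t}{1+Y_t}\Big).$$
By telescoping, the first sum is at least $-\ln2-\sum_{t=1}^Tu_t$. Each term of the second is at most $\beta_t-\alpha_t/2$. Rearranging proves the claim. ∎

We use the lemma in two ways. In both, $F_t:X\to[0,\infty)$ is adapted and nonincreasing in $t$, and it is superharmonic on the event of Lemma 3. The processes $Y$ and $Y'$ are defined on the whole probability space, so no conditioning on that event is involved.

**Bounds in terms of $M$.** Suppose $F_t\le1$. Take $Y_t=w_tF_t(x_t)$, $Y'_{t+1}=\gamma w_tF_t(x_{t+1})$ and $u_t=w_t-\gamma w_{t-1}$. Then $\chi_t=-w_t\Delta_tF_t$, so
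$$\langle\Delta_tF_t\rangle\le2(M+L).\tag{9}$$
Apply this to $V^*/B$, and to the average of the $NK$ functions that attain the maxima $\omega_z$. We get
$$\langle R(z_t)\rangle\le2B(M+L),\qquad\langle\omega_t\rangle\le2NK(M+L).\tag{10}$$

**Bounds in terms of $S$.** Let $G_t=(Z_t-F_t)^+$. Take $Y_t=1-w_tG_t(x_t)$ and $Y'_{t+1}=1-\gamma w_tG_t(x_{t+1})$. Since $G_{t-1}-G_t\le V_{t-1}-V_t$ and $w_t\ge\gamma w_{t-1}$, we can take $u_t=(V_{t-1}-V_t)(x_t)$. These numbers sum to at most $N$, and $\chi_t=w_t\Delta_tG_t$. Thus, for $\alpha_t\ge0$,
$$\Delta_tG_t\le e_t-\alpha_t\ \text{ for all }t\le T\quad\Longrightarrow\quad\langle\alpha_t\rangle\le2S.\tag{11}$$
The premise is checked using
$$\begin{aligned}\Delta_tG_t&\le e_t-g_t-\Delta_tF_t&&\text{if }Z_t(x_t)\ge F_t(x_t),\\ \Delta_tG_t&=-\gamma P_{z_t}G_t&&\text{if }Z_t(x_t)\le F_t(x_t).\end{aligned}\tag{12}$$
In particular, $\Delta_tG_t\le e_t$ always. Taking $F_t=0$ gives
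$$\langle g_t\rangle\le2S.\tag{13}$$

**Jumps above the current scale.** Fix a scale $b\ge b_*$ and take $F_t\equiv b/2$. When $b_t=b$, the second case of (12) applies. By (1), $U_{j_t}\le Z_t+2B\le Z_t+b/2$, so $(U_{j_t}-b)^+\le G_t$. We can therefore use (11) with $\alpha_t=\mathbb I\{b_t=b\}\,\gamma P_{z_t}(U_{j_t}-b)^+$. Summing over scales gives
$$\big\langle\gamma P_{z_t}(U_{j_t}-b_t)^+\big\rangle\le2hS.\tag{14}$$

**A potential for the spreads.** For $1\ge u\ge v\ge0$, let $\Phi(u,v)=\varphi(u-v)+hv$. This function takes values in $[0,h]$ and is nondecreasing in both arguments.

Let $1\ge f\ge f'$ be superharmonic and put $D=f-f'$. Then $\gamma P_zD\le D(x)+\Delta_zf'$. The properties of $\varphi$ give
$$\gamma\varphi(P_zD)\le\varphi(\gamma P_zD)\le\varphi(D(x))+h\Delta_zf'.$$
Subtracting $\gamma P_z\varphi(D)$ from both ends yields $\gamma\Psi_z(D)\le\Delta_z\Phi(f,f')$. Now define
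$$F_t^b=h^{-3}\sum_{0\le\ell<\ell'\le h}\Phi\big(W^b_{[j_t]_{\ell'}},W^b_{[j_t]_\ell}\big).$$
This function takes values in $[0,1]$ and is superharmonic. It is nonincreasing in $t$, because every index $[j_t]_\ell$ is nondecreasing. It satisfies
$$\gamma\sum_{0\le\ell<\ell'\le h}\Psi_{z_t}\big(W^b_{[j_t]_{\ell'}}-W^b_{[j_t]_\ell}\big)\le h^3\Delta_tF_t^b.\tag{15}$$

At the scale $b_*$ we apply (9). If $b_t=b>b_*$, then $U_{j_t}(x_t)>b/4$ and $b\ge16B$, so $Z_t(x_t)\ge b/8$ by (1). For such a scale we apply (11) with $F_t=(b/8)F_t^b$, for which the first case of (12) holds whenever $b_t=b$. The results are
$$\langle\Delta_tF_t^{b_*}\rangle\le2(M+L),\qquad\big\langle\mathbb I\{b_t=b\}\,b\,\Delta_tF_t^b\big\rangle\le16S\quad(b>b_*).\tag{16}$$

### 3.4. Bounding the surplus

Fix $t\le T$. Abbreviate $z=(x,a)=z_t$, $P=P_z$, $j=j_t$, $b=b_t$ and $E=U_j-V_t$. Let $(\rho,p)$ attain $Q_t(z)$. Since $V_t(x)\le Q_t(z)$, the decomposition (2) gives
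$$\Delta_tV_t-R(z)\le(\rho-R(z))+\gamma(P-p)E+\gamma(p-P)(U_j-b)^++b\sum_{i\in\operatorname{ch}(j)}\gamma(P-p)D_i^b.\tag{17}$$

We bound the four terms by (7). Each use produces a *charge* $q/k$, where $k$ is the visit counter of some probe at $z$. The *price* $q$ will depend on $z$ and the probe, but not on $t$. In each case we record the sum of the prices over all probes used at $z$.

**The reward.** The reward has variance at most $BR(z)$. Use the probe $1-r$ with $\theta=\min\{1/2,\epsilon/(512B^2)\}$. The first term of (17) is then at most
$$\frac{\epsilon R(z)}{128B}\tag{18}$$
plus one charge, of price $O(L(1+B^2/\epsilon))$.

**The change since the last checkpoint.** The two indicator probes of $y$ have variance at most $P(y)$. With $\theta=1/n$, they give $|P(y)-p(y)|\le4P(y)/n+16nL/k$. All these probes share one counter. By (1) and (4),
$$\gamma(P-p)E=\gamma(P-p)(E-E(x))\le\frac{16\,\omega_z}n+\frac{16L}k.\tag{19}$$
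This contains one charge, of price $16L$.

**The part above the current scale.** Let $\lambda=1/(48h)$. Consider the checkpoints $i$ with $U_i(x)\le b/2$; the current checkpoint is one of them. For these, $\tau_i=\gamma P(U_i-b)^+$ is at most $\omega_z$ by (3).

Cut $[0,\omega_z]$ at the points $\omega_z(1+\lambda)^{-s}$, for $s=1,\dots,h/\lambda$. The lowest cut is at most $\omega_z/J$. Let $i$ be the first of these checkpoints for which $\tau_i$ lies in the same piece as $\tau_j$. Then $i\le j$ and $\tau_i\le(1+\lambda)\tau_j+\omega_z/J$.

The probe $1-(U_i-b)^+$ has variance at most $P(U_i-b)^+$. Applying (7) with $\theta=\lambda$ gives
$$\gamma p(U_j-b)^+\le\gamma p(U_i-b)^+\le(1+4\lambda)\tau_i+\frac{16L}{\lambda k}.$$
The third term of (17) is therefore at most
$$6\lambda\,\gamma P(U_j-b)^++\frac{2\omega_z}J\tag{20}$$
plus one charge. Only one probe per scale and piece is ever used at $z$, so these prices sum to $O(h^4L)$.

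**The dyadic differences.** The last term of (17) vanishes if $\gamma=0$. Otherwise, apply Lemma 4 to the variables $W_i^b(y)$ with $y\sim P$, repeating the last checkpoint to fill the indices up to $J$. By (4), we may take $\nu=4\omega_z/\gamma$. Put
$$\lambda_{b_*}=\frac{\epsilon}{512h^3b_*},\qquad\lambda_b=\frac1{256h^4}\quad(b>b_*).$$
For the probe $D_i^b$ use $\theta=\lambda_b/c_i$. This choice is admissible in (7). Indeed, $c_i\ge PD_i^b+\kappa$ gives $\theta PD_i^b\le1/2$ and $\theta\le J$. Also, $c_i\le32h^4$ and $h^2\le n$ give $\theta\ge\epsilon/(2^{17}h^8)\ge J^{-2}$. We obtain
$$\gamma(P-p)D_i^b\le4\lambda_b(\gamma\Psi_i+4\kappa\omega_z)+\frac{16Lc_i}{\lambda_bk}.$$
If $i\in\operatorname{ch}(j)$, then $i=[j]_{\ell(i)}$ and $[i]_{\ell'}=[j]_{\ell'}$ for $\ell'>\ell(i)$. So (15) bounds $\gamma\sum_{i\in\operatorname{ch}(j)}\Psi_i$. Since $16\lambda_bbh\le1$, the last term of (17) is at most
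$$4\lambda_bh^3\,b\,\Delta_tF_t^b+\frac{\omega_z}J\tag{21}$$
plus at most $h$ charges. The price of $D_i^b$ is $16bLc_i/\lambda_b$. The scales sum to at most $16$, and $b_*\le16B$. Hence these prices sum, over all $i$ and $b$, to $O(h^8L+h^7LB^2/\epsilon)$.

**Summing the charges.** Adding up $q/k$ directly would give the logarithm of a visit count, which can depend on $\gamma$. We avoid this using (8). Since $e_t\le\omega_z$ and all our upper bounds are nonnegative, each charge in the bound on $e_t$ may be replaced by
$$\min\{\omega_z,q/k\}\le\frac{\omega_z}J+\min\{\omega_z,q/k\}\,\mathbb I\{k\le qJ/\omega_z\}.$$
For a given pair and probe, each $k$ occurs at most once. The last term therefore sums over time to at most
$$\int_0^{qJ/\omega_z}\min\{\omega_z,q/u\}\,du=q(1+\ln J)\le hq .$$
Over all pairs and probes, this amounts to $O(NKh^9L(1+B^2/\epsilon))$.

**Adding up.** There are at most $h+3$ charges per step. The total coefficient of $\omega_t$ is thus at most $16/n+(h+6)/J\le17/n$. The remaining contributions to $\langle e_t\rangle$ are as follows.

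| Contribution | Bound | Reason |
|---|---|---|
| the reward term (18) | $\epsilon(M+L)/64$ | (10) |
| all multiples of $\omega_t$ | $\epsilon(M+L)/64$ | (10) and $n\ge2^{12}NK/\epsilon$ |
| first term of (20) | $S/4$ | (14) |
| first term of (21), when $b_t=b_*$ | $\epsilon(M+L)/64$ | (16) |
| first term of (21), when $b_t>b_*$ | $S/4$ | (16), for at most $h$ scales |

Therefore
$$S\le\frac S2+\frac{3\epsilon}{64}M+O\big(NKh^9L(1+B^2/\epsilon)\big).$$
Since $T$ is finite, we can subtract $S/2$. Combining the result with (13) proves (6).

### 3.5. Counting the mistakes

**The action count.** Let $w_t=1$ if $g_t>\epsilon$, and $w_t=\gamma w_{t-1}$ otherwise. Let $m_T$ be the number of $\epsilon$-bad actions up to time $T$. Then $M\le m_T$ and $\langle g_t\rangle\ge\epsilon m_T$. By (6), for every $T$,
$$m_T=O\big(NKh^9L\,(1/\epsilon+B^2/\epsilon^2)\big).\tag{22}$$

**The value count.** Put $\Gamma_t=V^*(x_t)-V_t^{\mathcal A}\in[0,1]$. It satisfies $\Gamma_t=g_t+\gamma\mathbb E[\Gamma_{t+1}\mid\mathcal F_t]$. Let $w_t=1$ if $\Gamma_t>\epsilon$, and $w_t=\gamma w_{t-1}$ otherwise. Apply Lemma 5 with $Y_t=Y'_t=1-\gamma w_{t-1}\Gamma_t$. Here
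$$\chi_t=w_tg_t-(w_t-\gamma w_{t-1})\Gamma_t\le w_tg_t-\epsilon(w_t-\gamma w_{t-1}),$$
so $\epsilon M\le2(\langle g_t\rangle+L)$. By (6), $M$ is bounded as in (22). Each step with $\Gamma_t>\epsilon$ adds at least $1-\gamma$ to $M$, which gives the claimed bound.

**The failure probability.** For each of the two weight sequences we used Lemma 5 at most $2h+4$ times. These uses fail with total probability at most $4(2h+4)\delta/J^2\le\delta/2$. Lemma 3 accounts for the other $\delta/2$. Letting $T\to\infty$ and undoing the rescaling proves Theorem 1. ∎

## 4. The lower bound

The construction adapts those of Strehl et al. (2009) and Lattimore & Hutter (2014), with one extra state to measure the cost of a loose $V_{\max}$. The argument is a standard change of measure (cf. Mannor & Tsitsiklis, 2004).

**The base MDP.** There are $N-3$ decision states with reward zero, and the agent starts in one of them. There are also three waiting states, $+$, $-$ and $\star$, with rewards $(1-\gamma)B$, $0$ and $0$. In a waiting state, every action stays put with probability $\gamma$ and otherwise moves to a uniformly random decision state. Every decision state is thus visited infinitely often, almost surely. A waiting state with reward $r$ has optimal value $V^*(-)+r/(1-\gamma^2)$.

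Put $\alpha=4\epsilon/B\le1/8$. In a decision state, action $1$ leads to $+$ with probability $1/2+\alpha$, and every other action does so with probability $1/2$. The remaining probability goes to $-$. Each of these $(N-3)(K-1)$ other pairs has gap $\gamma\alpha B/(1+\gamma)\ge4\epsilon/3$.

**Two alternatives.** Fix one such bad pair $z$. We can modify the MDP in either of two ways.

1. Raise the probability that $z$ leads to $+$ to $1/2+2\alpha$.
2. Give $\star$ the reward $(1-\gamma)V_{\max}$, and at $z$ move probability $\beta=8\epsilon/V_{\max}\le1/4$ from $-$ to $\star$.

In either case, $z$ beats every other action at its state by at least $\gamma\alpha B/(1+\gamma)>\epsilon$. Let $T_z$ be the total number of visits to $z$. The hypothesis of Theorem 2 implies $\mathbb P'(T_z<\infty)\le\delta$, where $\mathbb P'$ refers to the alternative.

**Change of measure.** Let $P'_z$ be the modified transition law. For the two alternatives, $\sum_yP_z(y)^2/P'_z(y)$ equals
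$$\frac1{1-16\alpha^2}\le e^{512\epsilon^2/B^2}\qquad\text{and}\qquad1+\frac\beta{1-2\beta}\le e^{16\epsilon/V_{\max}},$$
respectively. Choose the alternative with the smaller exponent, and put
$$m=\max\left\{\frac{B^2}{512\epsilon^2},\frac{V_{\max}}{16\epsilon}\right\}\ln\frac1{16\delta}.$$

The state $\star$ is unreachable in the base MDP, so we may give it the alternative's reward without changing the law of the trajectory. The two MDPs then differ only at $z$.

Draw the outcomes of every pair in advance. The event $\{T_z\le m\}$ depends only on the first $\lfloor m\rfloor$ outcomes of $z$, the outcomes of the other pairs, and the algorithm's randomness. The likelihood ratio of these variables has second moment at most $1/(16\delta)$ under $\mathbb P'$. By the Cauchy–Schwarz inequality, in the base MDP,
$$\mathbb P(T_z\le m)\le\sqrt{\frac{\mathbb P'(T_z\le m)}{16\delta}}\le\frac14 .$$
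By Markov's inequality, with probability at least $1/2$, at least half of the bad pairs are used more than $m$ times. This proves Theorem 2. ∎

## 5. Discussion

For the action count, the horizon matters only through the size of the values and the agent's knowledge of that size. Suppose that rewards lie in $[0,1]$ and that optimal values are of order one, as in many sparse-reward tasks. An agent that is told so needs $\widetilde\Theta(NK/\epsilon^2)$ bad actions, however close $\gamma$ is to one. An agent that knows only the reward range needs $\widetilde\Theta(NK/\epsilon^2+NKH/\epsilon)$, because it must rule out rare transitions to very valuable states.

The proof uses the sign of the rewards in an essential way. Nonnegative rewards make the optimistic value functions superharmonic, and this bounds their weighted fluctuations however long the trajectory is.

We have not optimized the constants or the power of the logarithm, and DYMAX is not meant as a practical method: it replans at every step and stores polynomially many probes. We do not know whether the same discount-free rate can be reached with $\widetilde O(NK)$ memory.
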